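# The Price of Coarsened Feedback in Behavior Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DISCO (Madras et al., 2026), the agent that chooses which behaviors to test sees only the bins into which its $e$-values fall. We ask how much larger a budget this agent needs to discover whatever an agent with exact $e$-values can discover. For tests of a rate on batches of $b$ queries, we determine this price for every binning, up to factors polylogarithmic in the price itself. With the best $J$ bins it is $\exp\{(\pi^2/8+o(1))\,b/J^2\}$ for $1\ll J\ll\sqrt b$, and it stays bounded exactly when $J$ has order at least $\sqrt b$. The upper bound comes from UNBIN, a procedure that turns binned results into an unbinned result with exactly the right distribution. Any discovery algorithm can therefore be run from bins with its false discovery rate (FDR) and power unchanged. A single pass/fail threshold that the agent may move has price $\Theta(\log b)$.

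## 1 Introduction

A behavior discovery algorithm proposes hypotheses about a generative model, tests them, and uses the results to decide what to propose next. Madras et al. (2026) control the FDR of this loop by limiting what the selector learns: it sees a bin for each $e$-process and nothing finer. They report that exact $e$-values help in some experiments, and they leave the choice of the number of bins open.

We ask whether a binned selector can do *everything* that an exact selector can, given a larger budget. A small loss of information per test does not settle this. The selector may be an arbitrary program, and small errors in its inputs can accumulate over a long search. Our contributions are:

- We define the *price* of a binning as the factor by which the budget must grow to match every exact algorithm (Sec. 2).
- We introduce UNBIN, which rebuilds exact feedback from bins with no approximation error (Sec. 3). With order $\sqrt b$ bins it needs a bounded expected number of rounds, uniformly in the batch size and the unknown rate.
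- We prove a matching lower bound on true discoveries. This gives the price of every binning and the optimal exponent for $J$ bins (Sec. 4).

App. A discusses earlier work, and Apps. B–D contain the proofs.

## 2 Behavior Discovery with Coarsened Feedback

**Notation.** Fix a batch size $b\ge2$, a baseline $p_0\in(0,1)$ and a level $\alpha\in(0,1)$. A *target* assigns a rate $\theta_h\in[0,1]$ to each hypothesis $h$ in a class $\mathbb H$, and the null for $h$ is $\theta_h\le p_0$. *Power* is the expected number of distinct true discoveries. We write $c,C$ for positive absolute constants, and $\mathrm{kl}$ for Bernoulli relative entropy.

**Assumption 1 (Rate tests).** A round that probes $h$ produces an independent count $S\sim\mathrm{Bin}(b,\theta_h)$. A hypothesis may be probed any number of times.

Such counts are the observations in the synthetic experiments of Madras et al. The binomial $p$-value and its calibration $e(S)=\kappa p^{\kappa-1}$ are strictly monotone in $S$. A binning of the $e$-value is therefore a partition $\mathcal P$ of $\{0,\dots,b\}$ into intervals.

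**Assumption 2 (Feedback).** The selector of an *exact algorithm* sees each $S$. The selector of a *$\mathcal P$-algorithm* sees only the bin $D$ containing $S$. Both may randomize. After the last round, either algorithm may read all counts and reject any set of probed hypotheses.

In DISCO's terms, the update limit is $n_{\max}=1$ and a statement may be resubmitted. Theorem 5 treats larger $n_{\max}$.

**Definition 2.1 (Price).** The price $\rho(\mathcal P)$ is the infimum of all $\rho$ with the following property. Take any class $\mathbb H$ and any $N$-round exact algorithm with $\mathrm{FDR}\le\alpha$ on all targets. Then some $\mathcal P$-algorithm has, on every target, $\mathrm{FDR}\le\alpha$, at least the same power, and at most $\rho N$ rounds in expectation.

The price will be governed by the *escape probability*
$$q(\mathcal P)=\min\{\mathbb P_\theta(S\notin B):\ \theta\in[0,1],\ B\in\mathcal P,\ |B|\ge2\},$$
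with $q=1$ if all bins are singletons. It is positive exactly when $\{0\}$ and $\{b\}$ are both bins.

### 2.1 Motivating the Price

Let $I(\theta)=b/(\theta(1-\theta))$ be the Fisher information in $S$. Let $I_D(\theta)$ be the information in the feedback, and put $\mathrm{eff}(\theta)=I_D(\theta)/I(\theta)$. Theorem 2 shows that $\rho(\mathcal P)\ge1/\mathrm{eff}(\theta)$.

Take $b=30$, $p_0=0.25$, $\kappa=1/2$ and lowest bin edge $0.99$, all values that appear in Madras et al. The lowest bin is then $\{0,\dots,9\}$. At $\theta=0.1$, inequality (6) below gives $\mathrm{eff}<1/112$, however the higher counts are binned. A search that takes its clues from null hypotheses with rates near $0.1$ can thus become more than a hundred times as expensive.

## 3 UNBIN: Rebuilding Exact Feedback

### 3.1 Defining UNBIN

A *cut* $t\in\{1,\dots,b\}$ has two sides, $\{S<t\}$ and $\{S\ge t\}$. It is a cut of $\mathcal P$ if it separates two bins. Both sides count as *witness sides*, except that cut $1$ has only the witness side $\{S=0\}$ and cut $b$ has only $\{S=b\}$. Let $a_t$ be the smallest probability of a witness side of $t$, and put
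$$x_t=\mathbb P_\theta(S\ge t),\qquad \sigma_t=\sqrt{\min(t,\,b+1-t)},\qquad w=\lceil\sigma_t\rceil.$$

Write $\eta=\operatorname{logit}\theta$ and $\ell_t(\eta)=\operatorname{logit}x_t$. The inverse function $\eta_t$ of $\ell_t$ extends holomorphically to a strip around the real axis (Lemma 8). For a set $o$ of counts, define
$$W_o(z)=\sum_{s\in o}\binom bs e^{(s-t)\eta_t(z)}.$$
These functions do not depend on the unknown rate. Let $m_0$ be a sufficiently large absolute integer.

> **Algorithm 1: UNBIN**
>
> 1. Probe until some cut of $\mathcal P$ has received two results in each of its witness sides. Let $t$ be the smallest such cut. Treat every later probe as a toss of the coin $\mathbf 1\{S\ge t\}$.
> 2. Toss once. On tails, run the remaining lines for the count $b-S$ and the cut $b+1-t$, and subtract the answer from $b$.
> 3. If $t=b$, return $b$.
> 4. For $j=1,2,\dots$:
>    - Partition $\{t+(j-1)w,\dots,b\}$ into the singletons below $t+jw$ and one *remainder*, omitted if empty. Call this partition $\mathcal O_j$, and put $F_o=W_o/\sum_{o'\in\mathcal O_j}W_{o'}$.
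>    - Put $m=m_0j$. Use the coin to draw $V$ with density $\frac m\pi\operatorname{sech}(m(v-\operatorname{logit}x_t))$, as in Lemma 7.
>    - Choose $o\in\mathcal O_j$ with probability $\operatorname{Re}F_o(V+i\pi/(2m))$. Unless $o$ is the remainder, return its count.

### 3.2 Proving UNBIN Is Exact

We outline the argument before stating the theorem.

**Step 1.** The conditional probability we need to sample is $F_o$ evaluated at the unknown log-odds of the coin. Substituting a noisy estimate would bias it.

**Step 2.** We give the noise in $V$ one particular law: that of the horizontal exit position of planar Brownian motion from a strip. Since $\operatorname{Re}F_o$ is harmonic, its value at the exit point is unbiased. On a narrow enough strip, these values also form a probability vector.

**Step 3.** Drawing $V$ is expensive only when the coin is lopsided. Line 1 finds a cut whose coin is nearly as balanced as the best available.

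#### 3.2.1 UNBIN Theorem Statement

Let $\psi(u)=u^{-1}\log^3(e/u)$, and let $a(\theta)$ be the largest $a_t$ over the cuts of $\mathcal P$.

**Theorem 1 (Exact Emulation).** *Whenever $a(\theta)>0$, UNBIN returns an exact draw from $\mathrm{Bin}(b,\theta)$ after at most $C\psi(a(\theta))$ rounds in expectation. Moreover, $a(\theta)\ge q(\mathcal P)/4$ for all $\theta\in[0,1]$.*

To emulate an exact algorithm, replace each of its rounds by a call to UNBIN. Give the rebuilt counts both to its selector and to its final rejection step. The rejection set then has the same law on every target, so the extra probes need no multiplicity correction.

If the budget is a hard limit, stop after $1/\delta$ times the bound on the expected number of rounds and reject nothing. This preserves FDR control and changes the output with probability at most $\delta$.

## 4 Choosing the Bins

The next theorem turns lost Fisher information into lost discoveries. It applies even to binned algorithms that ignore the FDR constraint.

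**Theorem 2 (Separation).** *Let $\theta\in(0,1)$, $0<\lambda<1/\mathrm{eff}(\theta)$ and $\gamma\in(0,1/2)$. There are a class $\mathbb H$, a finite family of targets, and integers $N,G\ge1$ such that:*

1. *Some $N$-round exact algorithm has $\mathrm{FDR}\le\alpha$ on all targets, and power at least $(1-\gamma)G$ throughout the family.*
2. *Every $\mathcal P$-algorithm with at most $\rho N$ expected rounds on each target has power at most $(\gamma+\rho/\lambda)G$ on some target in the family.*

*Consequently, $\rho(\mathcal P)\ge\sup_\theta1/\mathrm{eff}(\theta)$.*

**Theorem 3 (Price of Every Binning).** *If $q=q(\mathcal P)>0$, then*
$$\frac{c}{q\log^2(e/q)}\ \le\ \rho(\mathcal P)\ \le\ \frac{C\log^3(e/q)}{q}.$$
*If $q=0$, the price is infinite.*

In particular, a finite price requires telling the selector whether the behavior occurred at all. Let $\rho^\star(b,J)$ be the least price of a binning with at most $J$ bins.

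**Theorem 4 (Optimal Binning).** *For all $b\ge2$ and $J\ge3$,*
$$c\,e^{cb/J^2}\le\rho^\star(b,J)\le C\,e^{Cb/J^2}.$$
*As $J\to\infty$ and $b/J^2\to\infty$,*
$$\log\rho^\star(b,J)=\Big(\frac{\pi^2}8+o(1)\Big)\frac b{J^2}.$$
*Both upper bounds are attained by the bins $\{0\}$, $\{b\}$ and $J-2$ bins of equal width in $\arcsin\sqrt{S/b}$.*

DISCO bins a running product of up to $n_{\max}$ $e$-values. The upper bounds still apply, since the selector can resubmit a statement after one round. For fixed $n_{\max}$, order $\sqrt b$ bins also remain necessary.

**Theorem 5 (Running $e$-Processes).** *If the selector sees which of $J$ fixed bins contains each running product, the price is at least $c\,n_{\max}^{-2}\exp\{cb/(Jn_{\max})^2\}$.*

The exponential price comes from fixing the bins in advance. A selector that chooses the baseline of a pass/fail test can place its cut anywhere.

**Theorem 6 (One Movable Cut).** *If the selector chooses $t$ in each round and sees only $\mathbf 1\{S\ge t\}$, the price is $\Theta(\log b)$ as $b\to\infty$. The upper bound is again an exact emulation.*

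## 5 Conclusion

For rate tests, order $\sqrt b$ fixed bins preserve the whole search value of exact $e$-values at constant overhead. Fewer bins can cost a factor exponential in $b/J^2$. Good bins cover the whole range of counts, including those far from significance.

The price is a worst case over hypothesis classes, and a particular search may lose much less. UNBIN assumes exact arithmetic, and we have neither optimized its constants nor tested it empirically. Our results do not cover selectors that use the text of individual prompts or responses.

## A Related Work

**Bandit multiple testing.** Xu et al. (2021) and Lin et al. (2026) study FDR control when the sampler sees its observations. Madras et al. (2026) introduce binned feedback and analyze its validity, but give no bound on its search cost.

**Quantized statistics.** The loss of Fisher information from grouping is classical (Kulldorff, 1961), as is comparing experiments by simulation (Blackwell, 1953). The closest result we know is by Hayashi and Tan (2018). They show that $\frac12\log b$ is the first-order code length needed to reconstruct a one-parameter sample approximately, which is the scale of $\sqrt b$ bins. Their error vanishes as the batch grows, but it can accumulate across rounds. Theorems 1 and 4 remove the error at constant overhead and give the cost below that scale.

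Acharya et al. (2020) simulate samples from arbitrary distributions using varying quantizers. With one-bit messages, their method takes order $b$ samples here, against $\log b$ in Theorem 6. Hanna et al. (2022) use adaptive quantizers to preserve bandit regret bounds, without preserving the law of the rewards.

**Bernoulli factories.** Keane and O'Brien (1994) characterize the functions of a coin's bias that can be simulated. Nacu and Peres (2005) give fast simulation of analytic functions on compact intervals, with constants depending on the function and the interval. We need bounds uniform in $b$ and $\theta$, and we know of no earlier factory that samples harmonic measure. Lemma 7 uses the Poisson embedding of Huber (2017) and a two-coin step as in Gonçalves et al. (2017).

**Informative arms.** Encoding the location of a good arm in the means of other arms is a familiar device in structured bandits (Amin et al., 2011). Theorem 2 combines it with the usual strong converse argument for channel coding.

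## B Proof of Exact Emulation (Theorem 1)

We use two facts about binomials. An integer mean is a median (Kaas and Buhrman, 1980). Also,
$$\mathbb P_\theta(S=s)\le\tfrac12\qquad(0<s<b),\tag{1}$$
because the two neighboring probabilities have geometric mean at least $\mathbb P_\theta(S=s)/2$.

### B.1 Sampling the Exit Point

**Lemma 7.** *Take a coin with unknown bias $x\in(0,1)$ and log-odds $\ell$, and an integer $m\ge1$. One can draw $V$ with density $\frac m\pi\operatorname{sech}(m(v-\ell))$ using at most $40m^2/(x(1-x))$ expected tosses.*

*Proof.* Toss a coin of bias $y$ at the points of a unit-rate Poisson process. Heads and tails then form independent Poisson processes. The times $T_n^+$ and $T_n^-$ of the $n$th head and the $n$th tail satisfy
$$T_n^-/T_n^+=\frac y{1-y}\cdot\frac{\Gamma'}{\Gamma},\tag{2}$$
where $\Gamma,\Gamma'$ are independent $\mathrm{Gamma}(n)$ variables. Observing both takes at most $n/(y(1-y))$ expected tosses. Put $M=2m$.

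*Pilot estimate.* Apply (2) to the given coin with $n=2M^2$. The logarithm is $\hat\ell=\ell+\xi$, where
$$\mathbb Ee^{\pm M\xi}=\prod_{k=0}^{M-1}\frac{n+k}{n-M+k}\le e^{M^2/(n-M)}\le e.$$

*Recentering.* Toss until a result is accepted, accepting heads with probability $\min(1,e^{-\hat\ell})$ and tails with probability $\min(1,e^{\hat\ell})$. The accepted result has log-odds $-\xi$. It costs at most $1/(x(1-x))$ expected tosses.

*Sharpening.* Run a $\pm1$ walk from zero with the recentered coin until it reaches $\pm M$. By gambler's ruin, the exit side is a coin with log-odds $-M\xi$. The mean duration is $M\tanh(M\xi/2)/\tanh(\xi/2)\le M^2$.

*Output.* Apply (2) to the sharpened coin with $n=1$, and multiply the two times by independent $\mathrm{Beta}(\frac12,\frac12)$ variables. This replaces $\Gamma,\Gamma'$ by $\mathrm{Gamma}(\frac12)$ variables. The ratio becomes $Y=e^{-M\xi}Z^2$, where $Z$ is standard Cauchy given $\xi$. Return
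$$V=\hat\ell+M^{-1}\log Y=\ell+m^{-1}\log|Z|.$$
Since $\log|Z|$ has density $\pi^{-1}\operatorname{sech}$, this has the required law.

Given $\xi$, the last stage uses at most $2+2\cosh(M\xi)$ sharpened tosses in expectation. By Wald's identity, the total cost is at most $(4+2e)M^2/(x(1-x))$. ∎

### B.2 Extending the Inverse to a Strip

Fix $t$ and a real $\eta$. Let $U$ have the law of $S-t$ given $S\ge t$, and let $U'$ have the law of $t-1-S$ given $S<t$. Then
$$\ell_t(\eta+\zeta)-\ell_t(\eta)=\zeta+\log\mathbb Ee^{\zeta U}-\log\mathbb Ee^{-\zeta U'}.\tag{3}$$
Thus $g(\eta):=\ell_t'(\eta)=1+\mathbb EU+\mathbb EU'\ge1$, and $\ell_t$ is a bijection of $\mathbb R$.

The mass function of $U$ is log-concave. Hence $U-k$ given $U\ge k$ is stochastically at most $U$, and $\mathbb P(U\ge jk)\le\mathbb P(U\ge k)^j$. Markov's inequality with $k=\max(1,\lceil2\mathbb EU\rceil)$ gives
$$\mathbb P\big(U\ge y(1+\mathbb EU)\big)\le2\cdot2^{-y/2}\qquad(y\ge0).\tag{4}$$
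The same holds for $U'$.

**Lemma 8.** *We have $g\ge\sigma_t/12$ everywhere. For an absolute $c_0>0$, the function $\eta_t$ extends holomorphically to $|\operatorname{Im}z|<c_0$, and there*
$$|\eta_t(v+iy)-\eta_t(v)|\le 2|y|/g(\eta_t(v)).$$

*Proof.* Put $r_s=\mathbb P(S=s)/\mathbb P(S=s-1)=e^\eta(b+1-s)/s$. For the first claim, the symmetry $S\mapsto b-S$ lets us assume $r_t\ge1$. Then $r_{t+l}\ge1-2l/\sigma_t^2$. With $k=\lfloor\sigma_t/4\rfloor$, this gives
$$\mathbb P(U=j+k)\ge(1-4k^2/\sigma_t^2)\,\mathbb P(U=j)\ge\tfrac34\mathbb P(U=j)\qquad(0\le j<k).$$
So $\mathbb P(U\ge k)\ge1/3$, and $g\ge1+k/3\ge\sigma_t/12$.

Now put $f(\omega)=\ell_t(\eta+\omega/g(\eta))-\ell_t(\eta)$. By (3) and (4), $f$ is holomorphic and bounded by an absolute constant on a disc of absolute radius. Also $f(0)=0$ and $f'(0)=1$. Cauchy's estimate gives an absolute $c_0$ with $|f'-1|\le1/2$ on $|\omega|\le2c_0$.

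On that disc $|f(\omega)-f(\omega')|\ge|\omega-\omega'|/2$, and by Rouché's theorem the image contains $\{|z|<c_0\}$. So $\eta_t$ extends, with the stated bound, to the disc of radius $c_0$ around each real point. Two such extensions agree on a real segment whenever their discs overlap. They therefore define one function on the strip. ∎

### B.3 Exactness

If $\theta\in\{0,1\}$ and $a_t>0$, line 3 returns the correct count. Assume from now on that $0<\theta<1$.

Fix a stage $j$, and let $\delta=\pi/(2m_0j)$. Take $z=v+iy$ with $|y|\le\delta$, and write $\zeta=\eta_t(z)-\eta_t(v)$. Computing under the real parameter $\eta_t(v)$,
$$W_o(z)/W_o(v)=\mathbb E[e^{\zeta(S-t)}\mid S\in o].$$
For each $o\in\mathcal O_j$, the variable $S-t$ given $S\in o$ is nonnegative and stochastically at most $jw+U$. Lemma 8 gives $|\zeta|\le2\delta/g$ and $w\le24g$. Therefore, by (4),
$$|W_o(z)/W_o(v)-1|\le e^{48j\delta}\,\mathbb Ee^{2\delta U/g}-1\le\tfrac12$$
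once $m_0$ is a large enough absolute constant.

Every $W_o(z)$ is thus nonzero, with argument in $[-\pi/6,\pi/6]$. It follows that $\operatorname{Re}(1/F_o)\ge1$, so $|F_o|\le1$ and $\operatorname{Re}F_o>0$ on the closed strip. Since $\sum_oF_o=1$, line 4 uses a valid probability vector.

Let $\ell=\operatorname{logit}x_t$, and integrate $mF_o(z)/\sinh(m(z-\ell))$ around the strip $|\operatorname{Im}z|\le\delta$. The integrand decays at infinity, and its only pole is at $\ell$. On the two edges the denominator is $\pm i\cosh(m(v-\ell))$. Using $F_o(\bar z)=\overline{F_o(z)}$, the residue theorem gives
$$F_o(\ell)=\frac m\pi\int_{\mathbb R}\operatorname{Re}F_o(v+i\delta)\,\operatorname{sech}(m(v-\ell))\,dv.$$

The right side is the probability that stage $j$ chooses $o$. The left side is $\mathbb P_\theta(S\in o\mid S\ge t+(j-1)w)$. Line 2 and each stage use fresh tosses, so the returned count is $\mathrm{Bin}(b,\theta)$, whichever cut was selected.

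### B.4 Expected Cost

**Step 1: Cost for a given cut.** For $t<b$, the heads branch reaches stage $j$ with probability $x_t\mathbb P(U\ge(j-1)w)$. By Lemma 7 and (4), its contribution to the expected cost is at most
$$\frac{C\,\mathbb E(1+U/w)^3}{1-x_t}\le\frac{C(1+\mathbb EU/\sigma_t)^3}{1-x_t}.$$

We claim that $\mathbb EU\le C\sigma_t\Lambda$, where $\Lambda=\log(e/(1-x_t))$. Suppose first that $b\theta\le t$. The mean of $U$ increases with $\theta$. At $\theta=t/b$ we have $x_t\ge1/2$ and $\operatorname{Var}S\le\sigma_t^2$, so $\mathbb EU\le2\sigma_t$.

Suppose next that $d=b\theta-t>0$. Then $x_t\ge1/2$ and $\operatorname{Var}S\le\sigma_t^2+d$. Bernstein's inequality for $\mathbb P(S<t)$ gives $d^2\le2\Lambda(\sigma_t^2+4d/3)$, so $d\le C\sigma_t\Lambda$. The claim follows from $\mathbb EU\le2(d+\sqrt{\operatorname{Var}S})$.

The heads branch therefore costs at most $C\psi(1-x_t)$, and nothing when $t=b$. Symmetrically, the tails branch costs at most $C\psi(x_t)$, and nothing when $t=1$. So lines 2–4 cost at most $C\psi(a_t)$.

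**Step 2: Quality of the selected cut.** Write $a=a(\theta)$, and let $T$ be the duration of line 1. Waiting for the best cut bounds $T$ by a sum of four geometric variables with means at most $1/a$. Hence $\mathbb ET^2\le32/a^2$.

The lower sides of cuts are nested, as are the upper sides. If the selected cut has $a_t\le u$, then two of the first $T$ results lie in the largest lower side of probability at most $u$, or two lie in the largest such upper side.

Fix one of these two sets and indices $k<l$. If $T\ge l$, the $l-2$ results before $l$ other than $k$ do not meet the stopping rule. So results $k$ and $l$ both lie in the set, with $T\ge l$, with probability at most $u^2\mathbb P(T>l-2)$. Summing gives
$$\mathbb P(a_t\le u)\le2u^2\,\mathbb ET^2\le64u^2/a^2.\tag{5}$$
Splitting the range of $a_t$ dyadically yields $\mathbb E\psi(a_t)\le C\psi(a)$. With $\mathbb ET\le4/a$, this proves the cost bound.

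**Step 3: Comparison with $q$.** Assume $q>0$, and let $B$ be the bin containing a median. If $B$ is $\{0\}$ or $\{b\}$, then $a\ge1/2$. Otherwise $\mathbb P(S\notin B)\ge\min(q,1/2)$, by the definition of $q$ and by (1). One of the two tails outside $B$ then has probability in $[q/4,1/2]$, and its cut has $a_t\ge q/4$. ∎

## C Proof of the Separation (Theorem 2)

We use only that each round returns an independent, finite-valued statistic of fresh counts, with Fisher information $I_D$. Write $I=I(\theta)$ and $\mathrm{eff}=\mathrm{eff}(\theta)$.

**Step 1: Parameters.** Choose $\epsilon>0$ with $\lambda(1+\epsilon)\,\mathrm{eff}<1-\epsilon$. Choose integers $k,r$ with $p_0^{bk}\le\alpha$ and $\lceil2/\gamma\rceil k\le\epsilon r$.

Consider the channel that maps a sign $\pm$ to $\mathrm{Bin}(rb,\theta\pm\Delta)$. As $\Delta\to0$, its mutual information under uniform input is $rI\Delta^2/2+o(\Delta^2)$. Let $d_\Delta$ be the larger relative entropy of the feedback at $\theta\pm\Delta$ with respect to the feedback at $\theta$. Then $d_\Delta=\mathrm{eff}\cdot I\Delta^2/2+o(\Delta^2)$.

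Fix $\Delta$ so small that $\beta=(1-\epsilon)rI\Delta^2/2$ is below the mutual information and above $\lambda(1+\epsilon)rd_\Delta$. By Shannon's coding theorem (Cover and Thomas, 2006), for all large $n$ there are $A=\lceil e^{\beta n}\rceil$ codewords in $\{\pm1\}^n$ with maximal decoding error at most $\gamma$.

**Step 2: The targets.** The class has $n$ *signpost* hypotheses and $A$ clusters, each of $G=\lceil2/\gamma\rceil n$ hypotheses. Under target $j$, the signpost rates are $\theta\pm\Delta$ according to codeword $j$. Cluster $j$ has rate one throughout, and all other clusters have rate zero.

**Step 3: The exact algorithm.** Probe each signpost $r$ times and decode. Probe each hypothesis of the decoded cluster $k$ times. Give it the $e$-value $p_0^{-bk}$ if every query is positive, and zero otherwise. Apply eBH at level $\alpha$ to this cluster.

These are valid $e$-values given the first phase, and eBH controls the FDR for any valid $e$-values (Wang and Ramdas, 2022). So $\mathrm{FDR}\le\alpha$ on all targets. Correct decoding yields $G$ true discoveries. The number of rounds is $N=nr+Gk\le(1+\epsilon)nr$.

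**Step 4: Binned algorithms.** Put $N'=\lfloor\lambda N\rfloor$. Let $E_j$ be the event that cluster $j$ is probed within $N'$ rounds. Its probability under target $j$ is unchanged if the rates in cluster $j$ are set to zero. Call the resulting law $\mathbb P_j$. Let $\mathbb Q$ be the law with all signposts at $\theta$ and all clusters at zero.

Under $\mathbb P_j$, the log-likelihood ratio of the feedback against $\mathbb Q$ has bounded increments with conditional means at most $d_\Delta$. By Azuma's inequality, its value after $N'$ rounds exceeds $N'd_\Delta+n^{2/3}$ with probability $o(1)$, uniformly over $j$ and the algorithm. Since $\sum_j\mathbb Q(E_j)\le N'$,
$$\frac1A\sum_j\mathbb P_j(E_j)\le N'\exp\{N'd_\Delta+n^{2/3}-\beta n\}+o(1)=o(1).$$

For large $n$, some $j$ therefore has $\mathbb P_j(E_j)\le\gamma/2$. On target $j$, the algorithm exceeds $N'$ rounds with probability at most $\rho/\lambda$. It rejects only probed hypotheses, so its power is at most
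$$n+(\gamma/2+\rho/\lambda)G\le(\gamma+\rho/\lambda)G.$$
Matching the exact algorithm requires $\rho\ge(1-2\gamma)\lambda$. Letting $\gamma\downarrow0$ and $\lambda\uparrow1/\mathrm{eff}$ finishes the proof. ∎

## D Proofs of the Price Bounds

### D.1 Information in a Nearly Constant Statistic

**Lemma 9.** *Let $D$ be a function of $n$ independent counts that is constant when all of them lie in a set $B$. If $\mathbb P_\theta(S\notin B)\le u\le1$ and $\operatorname{Var}_\theta S\ge1/4$, then $I_D(\theta)/I(\theta)\le Cn^2u\log^2(e/u)$.*

*Proof.* Let $Z_1,\dots,Z_n$ be the standardized counts, $Z$ their sum, and $E$ the event that all counts lie in $B$. Then $I_D/I=\mathbb E[(\mathbb E[Z\mid D])^2]$. Revealing all counts outside $E$ can only increase this quantity. By Cauchy–Schwarz,
$$\frac{I_D}I\le\mathbb E[Z^2;E^c]+\frac{\mathbb E[Z;E^c]^2}{\mathbb P(E)}\le\frac{\mathbb E[Z^2;E^c]}{\mathbb P(E)}.\tag{6}$$
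This inequality needs no condition on the variance.

If $nu>1/2$, the lemma follows from $I_D/I\le n$. Otherwise $\mathbb P(E)\ge1/2$, and a union bound gives
$$\mathbb E[Z^2;E^c]\le n\big(\mathbb E[Z_1^2;S_1\notin B]+nu\big).$$
Bernstein's inequality and the variance condition give $\mathbb P(|Z_1|>y)\le Ce^{-cy}$. Integrating this tail yields $\mathbb E[Z_1^2;S_1\notin B]\le Cu\log^2(e/u)$. ∎

### D.2 Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound we apply Theorem 2 in three cases.

- If $q>1/2$, use $\mathrm{eff}\le1$.
- If $0<q\le1/2$, take $\theta$ and $B$ attaining $q$. The counts $0$ and $b$ lie outside $B$, so each has probability at most $1/2$. Then $b\theta$ and $b(1-\theta)$ are at least $1/2$, so $\operatorname{Var}S\ge1/4$. Apply Lemma 9 with $n=1$.
- If $q=0$, then by symmetry we may assume that one bin contains both $0$ and $1$. By (6), $\mathrm{eff}(\theta)=O(\theta)$ as $\theta\downarrow0$. ∎

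### D.3 Proof of Theorem 4

Put $\varphi(u)=2\arcsin\sqrt u\in[0,\pi]$, so that $\varphi'(u)^2=1/(u(1-u))$.

**Upper bound.** We use two published inequalities.

- For $k/b\le\theta$, we have $\mathbb P_\theta(S\le k)\ge\Phi\big(-\sqrt{2b\,\mathrm{kl}(k/b,\theta)}\big)$, where $\Phi$ is the normal distribution function. The mirror image holds for upper tails (Zubkov and Serov, 2013).
- For $y,z\ge0$, $\tau\in[0,1]$ and $\bar y=\tau y+(1-\tau)z$,
$$\tau y\log y+(1-\tau)z\log z-\bar y\log\bar y\le\tfrac12(\sqrt y-\sqrt z)^2.$$
This is the two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996), whose sharp constant $\tau(1-\tau)\operatorname{logit}(\tau)/(2\tau-1)$ is at most $1/2$.

Take an interior bin $B$ of the stated binning, and let $bu<bv$ be the counts just outside it. A step of $1/b$ changes $\varphi$ by at most $\varphi(1/b)\le\pi/\sqrt b$. Hence
$$d:=\varphi(v)-\varphi(u)\le\frac{\pi}{J-2}+\frac{2\pi}{\sqrt b}.$$

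If $\theta\notin(u,v)$, the median fact gives $\mathbb P_\theta(S\notin B)\ge1/2$. Otherwise write $\theta=\tau u+(1-\tau)v$. Applying the second inequality to $(u,v)$ and to $(1-u,1-v)$ gives
$$\tau\,\mathrm{kl}(u,\theta)+(1-\tau)\,\mathrm{kl}(v,\theta)\le1-\cos(d/2)\le d^2/8.$$
One of the two divergences is therefore at most $d^2/8$, and the first inequality yields
$$q\ge\Phi\Big(-\frac{\pi\sqrt b}{2(J-2)}-\pi\Big).$$
Theorem 3 now gives both upper bounds.

**Lower bound.** Fix $\epsilon\in(0,1]$ and a binning with at most $J$ bins. The interval $[\epsilon,\pi-\epsilon]$ contains an open subinterval of length $d=(\pi-2\epsilon)/J$ that avoids $\varphi((t-\frac12)/b)$ for every cut $t$ of the binning. Let $(u,v)$ be its preimage, and let $\theta$ be the preimage of its midpoint.

All counts with $S/b\in(u,v)$ lie in one bin $B$. Chernoff's bound gives
$$\mathbb P_\theta(S\notin B)\le e^{-b\,\mathrm{kl}(u,\theta)}+e^{-b\,\mathrm{kl}(v,\theta)}.$$

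For $\epsilon=1$, Pinsker's inequality makes both divergences at least $c/J^2$, and $\operatorname{Var}S\ge b\sin^2(1)/4\ge1/4$. Lemma 9 and Theorem 2 then give $\rho(\mathcal P)\ge ce^{cb/J^2}$.

For fixed $\epsilon$ and $J\to\infty$, Taylor expansion shows that both divergences equal $(1+O_\epsilon(1/J))\,d^2/8$. The variance condition holds for large $b$. The same two results give
$$\log\rho(\mathcal P)\ge(1-o(1))\frac{(\pi-2\epsilon)^2b}{8J^2},$$
uniformly over binnings. Let $\epsilon\downarrow0$. ∎

### D.4 Proof of Theorem 5

Whenever the selector opens an $e$-process, reveal its entire bin trajectory $D$ of length $n_{\max}$ for the cost of one round. This can only help it, and App. C applies to the feedback $D$.

For each bin edge and each $n\le n_{\max}$, cut the counts where $e(S)^n$ first reaches that edge. This produces at most $Jn_{\max}$ intervals. Suppose all counts lie in one interval $B$. Then the $n$th product lies between $e(\min B)^n$ and $e(\max B)^n$, which share a bin, so $D$ is constant.

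Repeat the lower bound of App. D.3 for these intervals, using Lemma 9 with $n=n_{\max}$. ∎

### D.5 Proof of Theorem 6

**Upper bound.** Given $b$ coins with nondecreasing biases, padded with biases $0$ and $1$, the algorithm of Karp and Kleinberg (2007) takes $O(\log b)$ expected tosses. With probability at least $3/4$, it finds two consecutive biases whose interval meets $[0.4,0.6]$.

Applied to the coins $\mathbf 1\{S<t\}$, it finds $s$ with $\mathbb P(S\le s)\ge0.4$ and $\mathbb P(S\ge s)\ge0.4$. One of the cuts in $\{s,s+1\}\cap\{1,\dots,b\}$ then has $a_t\ge1/4$. This is immediate for $s\in\{0,b\}$ and follows from (1) otherwise.

Pick one of these cuts at random. Toss its coin twice for each witness side, and accept if each pair lands in its side. On failure, restart the search. Each attempt is accepted with probability at least $c$, while a proposed cut $t$ is accepted with probability at most $a_t^2$. The accepted cut therefore satisfies $\mathbb P(a_t\le u)\le Cu^2$.

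As after (5), lines 2–4 of UNBIN now cost $O(1)$ in expectation. The total is $O(\log b)$ per rebuilt count.

**Lower bound.** Take $b$ large enough that $p_0^b\le\alpha$, and put $A=\lfloor b^{1/3}\rfloor$. Use one signpost and $A$ clusters of ten hypotheses. Under target $j$, the signpost has rate $j/A$, cluster $j$ has rate one, and all other clusters have rate zero. By Hoeffding's inequality, one exact count identifies $j$ with probability $1-o(1)$. As in App. C, an exact algorithm has power $10-o(1)$ in eleven rounds.

Fix the random seed of a pass/fail selector. Over all possible answers, its first $N'=\lfloor\frac12\log_2A\rfloor$ rounds can probe at most $2^{N'}\le\sqrt A$ clusters. With $11\rho$ expected rounds, its power averaged over the targets is thus at most
$$1+10\big(A^{-1/2}+11\rho/N'\big).$$
Matching the exact algorithm forces $\rho\ge c\log b$. ∎
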